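# A sharp threshold for distribution-free estimation of CVaR-based Wardrop equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the number of samples needed to estimate a CVaR-based Wardrop equilibrium (CWE) can be fixed without knowing the distribution of the uncertainty. We consider networks with any number of origin-destination pairs. Edge costs increase with the flow, at slopes that vary across outcomes by at most a factor $\kappa$. We attach to each network a number $\kappa^*$, defined by the minors of its path incidence matrix, and compare it at risk level $\alpha$ with $\kappa_\alpha=1+(\kappa-1)\min\{1,(1-\alpha)/\alpha\}$. If $\kappa_\alpha<\kappa^*$, the equilibrium edge flow is unique and its sample average approximation converges exponentially, uniformly over all distributions. If $\kappa_\alpha>\kappa^*$ and edge flows determine the demands, there are affine costs for which no estimator has a uniform guarantee at any sample size. The threshold is $2$ for the Braess network. For a chain of $k$ pairs of parallel edges it is $1+k^{-(1/2+o(1))k}$, which matches a lower bound valid for all networks. Two examples illustrate the failure.

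## I. Introduction

A planner who predicts traffic from data would like to know in advance how much data to collect. For travelers who minimize the conditional value-at-risk (CVaR) of their path cost, Cherukuri [1] proved that sample average approximations of the equilibrium converge exponentially fast. The resulting sample size for accuracy $\epsilon$ involves a modulus $\delta(\epsilon)$ describing the sensitivity of the equilibrium set [1, Lemma IV.5 and Remark IV.12]. This modulus depends on the unknown distribution.

For risk-neutral travelers the dependence is harmless. If edge costs grow at a known minimum rate, the Beckmann potential is strongly convex in the edge flows, whatever the network and the distribution. We ask when a distribution-free guarantee survives risk aversion, either for the sample average scheme or for any other estimator.

*Literature review:* The follow-up [2] extends [1] to general variational inequalities and sharpens the bound for costs of a product form, still in terms of $\delta(\epsilon)$. An explicit modulus is standard when the CVaR map is strongly monotone. The algorithms of [3] assume strict monotonicity, which is verified there for flow-independent noise. An example in [4] shows that CVaR can destroy uniqueness in a Nash game. Routing with flow-dependent variability is studied for a mean-deviation criterion in [5].

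Existing characterizations of uniqueness typically restrict the network and leave the costs free, as for heterogeneous users [6], [7]. Others restrict the costs and leave the network free, as for atomic splittable games [8]. Our threshold depends jointly on the network, the costs, and the risk level.

On the technical side, the passage from signs of minors to uniqueness is familiar from $P$-matrix theory [9] and chemical reaction networks [10]. We also use a two-matrix form of the averaging formula for least squares [11], a sign reduction in the spirit of Rohn's work on interval matrices [12], and the ill-conditioned matrices of Alon and Vũ [13].

*Setup and contributions:* We take the game of [1] with path costs that are sums of random increasing edge costs. We define the *critical spread* $\kappa^*$ of a network and establish three results.

1. If $\kappa_\alpha<\kappa^*$, then $O(\epsilon^{-2}\log(1/\zeta))$ samples give accuracy $\epsilon$ with confidence $1-\zeta$ for every distribution (Theorem IV.4). Monotonicity of the CVaR map is not assumed.
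2. If $\kappa_\alpha>\kappa^*$ and edge flows determine the demands, then for some affine costs with finitely many outcomes no sample size suffices for any estimator (Theorem IV.7).
3. We characterize the networks with $\kappa^*=\infty$ and determine, to leading order in the exponent, how close $\kappa^*$ can be to one (Theorem IV.10).

The boundary case $\kappa_\alpha=\kappa^*$ is not treated.

## II. Notation and preliminaries

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\operatorname{dist}$ for the corresponding distance. The positive and negative parts of a vector $z$ are $z^+,z^-\ge0$. Inequalities between matrices are entrywise. The entries of a diagonal matrix $D$ are written $D_i$. An empty determinant equals one.

*1) Risk measures:* For $\alpha\in(0,1)$ and a bounded random variable $Y$, we have [14, Chapter 6]
$$\operatorname{CVaR}_\alpha[Y]=\max_{\psi\in\Psi}\mathbb E[\psi Y],\qquad \Psi:=\{\psi \mid 0\le\psi\le1/\alpha,\ \mathbb E\psi=1\}. \tag{1}$$
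Thus the CVaR is at least the conditional mean of $Y$ on any event of probability $\alpha$, with equality if $Y$ takes its largest values there.

Let $Y\in[0,M]$, and let $\widehat{\operatorname{CVaR}}{}^N_\alpha$ be the CVaR under the empirical distribution of $N$ independent samples. The deviation inequality of [15], in the form used in [1], is
$$\mathbb P^N\Big(\big|\widehat{\operatorname{CVaR}}{}^N_\alpha[Y]-\operatorname{CVaR}_\alpha[Y]\big|\ge\eta\Big)\le6\exp\Big(-\frac{\alpha\eta^2N}{11M^2}\Big). \tag{2}$$

*2) The Cauchy–Binet formula:* Let $U,V\in\mathbb R^{m\times n}$ and let $\Omega$ be diagonal. For a set $I$ of $n$ rows, put $\omega_I:=\det U_I\det V_I\prod_{i\in I}\Omega_i$. Then
$$\det(U^\top\Omega V)=\sum_I\omega_I, \tag{3}$$
where it suffices to sum over those $I$ with $V_I$ nonsingular.

Suppose that this sum is nonzero and that $U_I$ is nonsingular for each such $I$. If $y=\Omega V\xi$ solves $U^\top y=b$, then
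$$y=\frac{\sum_I\omega_I\,y^I}{\sum_I\omega_I}, \tag{4}$$
where $y^I$ is the solution of $U^\top y^I=b$ supported on $I$. To see this, add $b^\top$ to row $i$ of $U$. By the matrix determinant lemma, this multiplies the left side of (3) by $1+y_i$ and each $\omega_I$ by $1+y^I_i$.

## III. Routing game with uncertain slopes

A *network* consists of a directed graph with edge set $\mathcal E$, a set $\mathcal W$ of origin-destination (OD) pairs, and a nonempty set $\mathcal P_w$ of available simple paths for each $w\in\mathcal W$. Parallel edges are allowed. As in [1], origins are sources and destinations are sinks. Hence no path contains another, and every path has exactly one edge leaving a source.

Let $\mathcal P=\bigcup_w\mathcal P_w$. Denote by $\Delta$ the edge-path incidence matrix and by $\Gamma$ the OD-path incidence matrix. Given demands $d\ge0$ with total $\bar d$, the feasible flows are $\mathcal H:=\{h\ge0\mid\Gamma h=d\}$. A flow $h$ induces the edge flow $x=\Delta h$. When the uncertainty takes the value $u\in\mathcal U$, path $p$ costs
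$$C_p(h,u)=\sum_{e\in p}c_e(x_e,u).$$
Each $c_e$ is nonnegative, continuous in the flow, and measurable in $u$.

**Assumption III.1** *(Increasing costs with spread $\kappa$):* There are $M,\mu>0$ such that $C_p\le M$ on $\mathcal H\times\mathcal U$ for all $p$, and
$$\mu(t-s)\le c_e(t,u)-c_e(s,u)\le\kappa\big(c_e(t,u')-c_e(s,u')\big)$$
for all $e\in\mathcal E$, $0\le s<t\le\bar d$, and $u,u'\in\mathcal U$. •

Flow-independent noise has $\kappa=1$. For a quartic delay term $(x_e/\mathrm{cap}_e(u))^4$, a capacity ratio of $1.19$ between outcomes already gives $\kappa>2$.

We call a triple $(d,\mathcal U,c)$ satisfying Assumption III.1 a *model of spread $\kappa$*. The planner knows the network and the model, but not the distribution $\mathbb P$ of $u$.

Let $F_p(h):=\operatorname{CVaR}_\alpha[C_p(h,u)]$. A flow $h\in\mathcal H$ is a *CWE* if every path with $h_p>0$ minimizes $F_p(h)$ within its OD pair. A CWE always exists [1]. Let $X(\mathbb P)$ be the set of edge flows of CWE. We estimate edge flows because path flows can be nonunique even without uncertainty.

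**Definition III.2** *(Uniform learnability):* A model is *uniformly learnable* if for all $\epsilon,\zeta>0$ there are $N$ and a possibly randomized estimator $\tilde x$, based on $N$ independent samples of $u$, such that
$$\mathbb P^N\big(\operatorname{dist}(\tilde x,X(\mathbb P))>\epsilon\big)\le\zeta$$
for every distribution $\mathbb P$ on $\mathcal U$. •

We now define the relevant invariant. For nonempty $S\subseteq\mathcal P$, let $\Gamma_S$ be the restriction of $\Gamma$ to the columns in $S$ and to the OD pairs that $S$ meets. For $R\subseteq\mathcal E$ and $A\in\mathbb R^{\mathcal E\times\mathcal P}$, put
$$B_{R,S}(A):=\begin{pmatrix}A_{R,S}\\ \Gamma_S\end{pmatrix}.$$
Call $(R,S)$ a *basis* if $B_{R,S}(\Delta)$ is square and nonsingular. The set $R$ may be empty. Let $\mathcal A_\rho:=\{A\mid\Delta\le A\le\rho\Delta\}$.

**Definition III.3** *(Critical spread):* The *critical spread* of the network is
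$$\kappa^*:=\inf\{\rho\ge1\mid B_{R,S}(A)\text{ is singular for some basis }(R,S)\text{ and some }A\in\mathcal A_\rho\}.$$
For $\rho<\kappa^*$, let $\chi(\rho)$ be the maximum of $\|B_{R,S}(A)^{-\top}\|$ over all bases and all $A\in\mathcal A_\rho$. •

By continuity and compactness, $\kappa^*\in(1,\infty]$ and $\chi(\rho)<\infty$. Neither depends on the model or on $\mathbb P$. We will compare $\kappa^*$ with the *effective spread*
$$\kappa_\alpha:=1+(\kappa-1)\tau,\qquad\tau:=\min\{1,(1-\alpha)/\alpha\}.$$

## IV. The threshold for uniform learnability

Both sides of the threshold rest on one determinant expansion. For nonempty $S\subseteq\mathcal P$, fix a reference path $p_w\in S\cap\mathcal P_w$ in each OD pair that $S$ meets. Let $Z_S$ have one column $\mathbf 1_p-\mathbf 1_{p_w}$ for every other $p\in S\cap\mathcal P_w$. These columns are independent and span the vectors $z$ supported on $S$ with $\Gamma z=0$.

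Put $\phi_S(J):=\det(Z_S^\top JZ_S)$. Write $S'\preceq S$ if $S'\subseteq S$ and both sets meet the same OD pairs.

**Lemma IV.1** *(Expansion over bases):* Let $J=A^\top D\Delta$, and let $D$ and $\Lambda$ be diagonal. Then
$$\phi_S(J+\Lambda)=\sum_{\substack{(R,S')\text{ basis}\\ S'\preceq S}}\det B_{R,S'}(A)\,\det B_{R,S'}(\Delta)\prod_{e\in R}D_e\prod_{p\in S\setminus S'}\Lambda_p. \tag{5}$$
Consequently,
$$\phi_S(J+\Lambda)=\sum_{S'\preceq S}\phi_{S'}(J)\prod_{p\in S\setminus S'}\Lambda_p. \tag{6}$$

*Proof.* Apply (3) with
$$U=\begin{pmatrix}A\\ \mathrm{Id}\end{pmatrix}Z_S,\qquad V=\begin{pmatrix}\Delta\\ \mathrm{Id}\end{pmatrix}Z_S,\qquad\Omega=\operatorname{diag}(D,\Lambda). \tag{7}$$
Rows indexed by paths outside $S$ vanish, so only sets $I=R\cup(S\setminus S')$ contribute.

Let $Y$ be any matrix with $YZ_S$ square. Subtracting reference columns shows that $\det(YZ_S)$ equals the determinant of $Y_{\cdot,S}$ stacked on $\Gamma_S$, up to a sign independent of $Y$. Apply this to $U_I$ and $V_I$ and expand along the unit rows.

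If $S'$ misses an OD pair met by $S$, a zero row remains. Otherwise $\det U_I=\pm\det B_{R,S'}(A)$ and $\det V_I=\pm\det B_{R,S'}(\Delta)$, with the same sign. This proves (5). Grouping its terms by $S'$ and using (5) with $\Lambda=0$ gives (6). ∎

### A. Exponential convergence below the threshold

Two paths through a common edge may have different tail events, and so they may perceive different slopes on that edge. The next result bounds this disagreement.

**Lemma IV.2** *(Mean value form of the CVaR map):* For every distribution and all $h,h'\in\mathcal H$, there are $A\in\mathcal A_{\kappa_\alpha}$ and a diagonal $D$ with all $D_e\ge\mu$ such that
$$F(h')-F(h)=A^\top D\Delta(h'-h).$$

*Proof.* Let $Y_p:=C_p(h',u)-C_p(h,u)$. If $\psi$ and $\psi'$ attain (1) for path $p$ at $h$ and $h'$, respectively, then
$$\mathbb E[\psi Y_p]\le F_p(h')-F_p(h)\le\mathbb E[\psi'Y_p].$$
As $\Psi$ is convex, $F_p(h')-F_p(h)=\mathbb E[\psi_pY_p]$ for some $\psi_p\in\Psi$.

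Let $a_e(u)$ be the difference quotient of $c_e(\cdot,u)$ between the two edge flows, with $a_e:=\mu$ if they coincide. Then $\inf a_e\ge\mu$ and $\sup a_e\le\kappa\inf a_e$. The claimed identity holds with
$$D_e:=\min_{p\in\mathcal P}\mathbb E[\psi_pa_e]\ge\inf a_e,\qquad A_{ep}:=\Delta_{ep}\,\mathbb E[\psi_pa_e]/D_e.$$
For any paths $p,q$, the function $(\psi_p-\psi_q)^+$ is bounded by both $\psi_p$ and $1/\alpha-\psi_q$. Its mean is therefore at most $\tau$. Since $\psi_p-\psi_q$ has mean zero,
$$\mathbb E[(\psi_p-\psi_q)a_e]\le\tau(\sup a_e-\inf a_e)\le(\kappa_\alpha-1)D_e.$$
Hence $A\in\mathcal A_{\kappa_\alpha}$. ∎

This yields an explicit substitute for the modulus $\delta(\epsilon)$.

**Proposition IV.3** *(Distribution-free sensitivity):* Let $\kappa_\alpha<\kappa^*$. Let $h$ and $h'$ be CWE under two distributions with CVaR maps $F$ and $F'$. Then
$$\|\Delta h'-\Delta h\|\le\frac{\chi(\kappa_\alpha)}{\mu}\,\|F'(h)-F(h)\|.$$

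*Proof.* Assume $z:=h'-h\ne0$, and let $S$ be its support. By Lemma IV.2, $F'(h')-F'(h)=Jz$ with $J=A^\top D\Delta$. Fix $\eta>\|F'(h)-F(h)\|$ and put
$$\lambda_w:=\min_{p\in\mathcal P_w}F'_p(h')-\min_{p\in\mathcal P_w}F_p(h).$$
Let $p\in\mathcal P_w$. If $z_p>0$, then $h'$ uses $p$, and so $(Jz)_p<\lambda_w+\eta$. If $z_p<0$, then $h$ uses $p$, and so $(Jz)_p>\lambda_w-\eta$. With $g:=\eta\operatorname{sgn}z$, there are thus numbers $\Lambda_p>0$ such that
$$(Jz)_p+\Lambda_pz_p=\lambda_w+g_p\qquad\text{for all }p\in S\cap\mathcal P_w. \tag{8}$$
Set $\Lambda_p=0$ outside $S$ and write $z=Z_S\xi$. In the notation (7), the vector $y:=(D\Delta z,\Lambda z)=\Omega V\xi$ solves $U^\top y=Z_S^\top g$.

The segment from $\Delta$ to $A$ lies in $\mathcal A_{\kappa_\alpha}$, so no basis determinant vanishes along it. Every term of (5) is therefore positive. There is at least one term, given by $R=\emptyset$ and the reference paths. By (4), $y$ is a convex combination of the vectors $y^I$ with $I=R\cup(S\setminus S')$, where $(R,S')$ ranges over the bases in (5).

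For such an $I$, the equation $U^\top y^I=Z_S^\top g$ says that $(A^\top,\ \mathrm{Id})\,y^I-g$ is constant on each set $S\cap\mathcal P_w$. Restricting to $S'$ gives
$$B_{R,S'}(A)^\top\begin{pmatrix}y^I_R\\ \nu\end{pmatrix}=g_{S'}$$
for some $\nu$. Hence $\|y^I_R\|\le\chi(\kappa_\alpha)\eta$. Averaging gives $\|D\Delta z\|\le\chi(\kappa_\alpha)\eta$. It remains to use $D_e\ge\mu$ and let $\eta$ decrease to $\|F'(h)-F(h)\|$. ∎

**Theorem IV.4** *(Uniform exponential convergence):* Let $\kappa_\alpha<\kappa^*$. For every model of spread $\kappa$ and every $\mathbb P$, the set $X(\mathbb P)$ is a single point $x^*$. The sample average equilibria also have a unique edge flow $\widehat x^N$, and for all $\epsilon>0$ and $N\ge1$,
$$\mathbb P^N\big(\|\widehat x^N-x^*\|>\epsilon\big)\le6|\mathcal P|\exp\Big(-\frac{\alpha\mu^2\epsilon^2}{11\chi(\kappa_\alpha)^2M^2}\,N\Big).$$

*Proof.* Proposition IV.3 with $F'=F$ gives uniqueness under any distribution, including an empirical one. Now fix a CWE $h$ under $\mathbb P$, and let $F'$ be the empirical CVaR map. An error above $\epsilon$ forces $|F'_p(h)-F_p(h)|>\mu\epsilon/\chi(\kappa_\alpha)$ for some $p$. Since $h$ does not depend on the samples, (2) and a union bound finish the proof. ∎

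The empirical CVaR is needed at only one flow. This is why the Lipschitz assumption and the covering factor of [1] do not appear.

### B. Impossibility above the threshold

The matrix that witnesses $\kappa^*$ may treat every path differently. We first reduce it to a pattern with two classes of paths, which can be realized at any risk level.

Given signs $\sigma_e,\sigma_p\in\{\pm1\}$ on edges and paths, let $A_t$ be obtained from $\Delta$ by multiplying entry $(e,p)$ by $t$ whenever $\sigma_e=\sigma_p$. Given a positive diagonal $D$, put $J_t:=A_t^\top D\Delta$.

**Lemma IV.5** *(First degeneracy):* Let $\rho>\kappa^*$. There are signs $\sigma$, a positive diagonal $D$, a number $t_0\in(1,\rho)$, and a set $S$ of independent columns of $\binom{\Delta}{\Gamma}$ such that

1. $\phi_{S'}(J_t)>0$ for all nonempty $S'\subseteq S$ and $t\in[1,t_0)$;
2. $\phi_S(J_{t_0})=0$.

*Proof.* Choose $\rho'<\rho$, a basis $(R,S)$, and $A\in\mathcal A_{\rho'}$ with $B_{R,S}(A)$ singular. Scaling $A$ preserves singularity, so we may assume that its nonzero entries lie in $(1,\rho)$. Let $(y,\nu)\neq0$ be a left null vector, and extend $y$ by zero outside $R$. Set $\sigma_e=1$ if $y_e>0$, and $\sigma_e=-1$ otherwise.

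For $p\in S$, let $\Delta_p^{\pm}$ be column $p$ of $\Delta$ with the entries on edges of sign $\pm1$ multiplied by $\rho$. Then
$$y^\top\Delta_p^-<y^\top A_{\cdot,p}<y^\top\Delta_p^+,$$
unless $y$ vanishes on $p$, in which case all three numbers are zero. We may therefore replace each column $A_{\cdot,p}$ by $\theta_p\Delta_p^++(1-\theta_p)\Delta_p^-$, for some $\theta_p\in(0,1)$, and keep the null vector.

Regard the determinant as a function of $\theta\in[0,1]^S$. It is affine in each coordinate, so at an interior point it is an average of its vertex values with positive weights. It vanishes at the point just found. It is nonzero at $\theta\equiv1/2$, where the columns are those of $\frac{1+\rho}2\Delta$. Hence it takes both signs at vertices. A suitable vertex defines signs $\sigma_p$, $p\in S$, with
$$\det B_{R,S}(A_\rho)\,\det B_{R,S}(\Delta)<0.$$
The other path signs are arbitrary.

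Let $D_e=1$ on $R$ and $D_e=\mu$ elsewhere. By (5) with $\Lambda=0$, $\phi_S(J_\rho)$ tends to the product above as $\mu\to0$. Fix $\mu>0$ with $\phi_S(J_\rho)<0$.

For each nonempty $S'\subseteq S$, the matrix $\Delta Z_{S'}$ has independent columns, and so $\phi_{S'}(J_1)>0$. Let $t_0$ be the first $t\ge1$ at which some $\phi_{S'}(J_t)$ vanishes, and replace $S$ by that subset. ∎

**Lemma IV.6** *(Realization by affine costs):* Let $S$ be a set of independent columns of $\Delta$, and let the demands vanish for OD pairs that $S$ does not meet. Fix signs $\sigma$, a positive diagonal $D$, and numbers $\rho\in(1,\kappa_\alpha)$ and $K>0$.

Then there are a model of spread $\kappa$ with affine costs and finite $\mathcal U$, a constant $L$, and distributions $\mathbb P_{t,\beta}$ depending continuously on $(t,\beta)\in[1,\rho]\times[-K,K]^S$, with the following property. Under $\mathbb P_{t,\beta}$,
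$$F_p(h)=(J_th)_p+\beta_p+L<F_q(h)\qquad\text{for all }h\in\mathcal H,\ p\in S,\ q\notin S.$$

*Proof.* Define $\gamma$ by $1+(\kappa-1)\gamma/\alpha=\rho$. Since $\rho<\kappa_\alpha$, there is $\pi>0$ with $\gamma+|\mathcal P|\pi<\min\{\alpha,1-\alpha\}$.

Let $o_e=1$ if $e$ leaves a source, and $o_e=0$ otherwise. By independence, there is $g\in\mathbb R^{\mathcal E}$ with $\sum_{e\in p}g_e=\sigma_p$ for all $p\in S$. Put $G:=\|g\|$, choose $H>\kappa\bar d\sum_eD_e$, and let
$$\ell:=H(G|\mathcal E|+1),\qquad\ell':=\frac\alpha\pi(2K+\ell+H).$$
Take $Q$ so large that $(Q+\ell')(1-1/|\mathcal E|)\le Q-H$. Outcomes come in the following types, where $\Theta_q$ is a random variable with values in $\{\ell,\ell'\}$.

| Type | Probability | Intercept of $c_e$ |
|---|---|---|
| $\pm1$ | $\gamma$ each | $Qo_e+H(G\pm g_e)$ |
| bad | $\alpha-\gamma-\pi$ | $(Q+H)o_e+HG$ |
| $q\in\mathcal P$ | $\pi$ each | $(Q+\Theta_q)/\lvert q\rvert$ if $e\in q$, otherwise $0$ |
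| good | the remainder | $(Q-H)o_e+HG$ |

The slope of $c_e$ is $D_e$, with one exception. In type $\pm1$, with conditional probability $(t-1)/(\rho-1)$, all edges of sign $\pm1$ have slope $\kappa D_e$. This is a model of spread $\kappa$, and the flow-dependent part of every path cost lies in $[0,H)$.

Fix $p\in S$. Its intercepts add up to

- $Q+HG|p|+H$ in types $\sigma_p$ and bad, and at least that much in type $p$;
- $Q+HG|p|-H$ in types $-\sigma_p$ and good;
- at most $Q-H$ in each type $q\ne p$, because $q\not\subseteq p$.

Thus types $\sigma_p$, bad, and $p$ carry the largest costs of $p$ at every flow. Their total probability is $\alpha$. Conditionally on them, the mean slope of $e$ is $tD_e$ if $\sigma_e=\sigma_p$, and $D_e$ otherwise. Hence
$$F_p(h)=(J_th)_p+Q+\Big(1-\frac\pi\alpha\Big)H(G|p|+1)+\frac\pi\alpha\mathbb E\Theta_p.$$

Put $L:=Q+K+\ell$. The desired formula prescribes a value of $\frac\pi\alpha\mathbb E\Theta_p$ in $[\frac\pi\alpha\ell,\,2K+\ell]$. A law on $\{\ell,\ell'\}$ attains this value and depends continuously on $\beta_p$.

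For $q\notin S$, set $\Theta_q=\ell'$. Conditioning on types $+1$, bad, and $q$ gives
$$F_q(h)\ge Q+\frac\pi\alpha\ell'=L+K+H>F_p(h).\qquad∎$$

We say that *edge flows determine the demands* if $\Delta z=0$ implies $\Gamma z=0$. This holds when there is a single origin, and also when no two OD pairs share an origin.

**Theorem IV.7** *(No sample size suffices):* Suppose that edge flows determine the demands and that $\kappa_\alpha>\kappa^*$. Then there are $\epsilon>0$ and a model of spread $\kappa$, with affine costs and finite $\mathcal U$, such that for every $N$ and every estimator $\tilde x$,
$$\sup_{\mathbb P}\ \mathbb P^N\big(\operatorname{dist}(\tilde x,X(\mathbb P))>\epsilon\big)\ge\frac12.$$
This remains true when the supremum is restricted to distributions with a unique CWE. Moreover, $X(\mathbb P)$ contains a nondegenerate segment for some $\mathbb P$.

*Proof.* Apply Lemma IV.5 with $\rho\in(\kappa^*,\kappa_\alpha)$. Since edge flows determine the demands, the columns of $\Delta$ in $S$ are independent. Since $\phi_S(J_{t_0})=0$, there are numbers $\lambda_w$ and a vector $z\ne0$ supported on $S$ with
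$$\Gamma z=0,\qquad(J_{t_0}z)_p=\lambda_w\quad\text{for all }p\in S\cap\mathcal P_w.$$
Note that $\Delta z\ne0$. Take the demands $d:=\Gamma z^+=\Gamma z^-$, so that $z^+,z^-\in\mathcal H$. For $p\in S\cap\mathcal P_w$, define
$$\beta^+_p(t):=\lambda_w-(J_tz^+)_p,\qquad\beta^-_p(t):=-(J_tz^-)_p.$$
Apply Lemma IV.6 with $K$ bounding these functions on $[1,\rho]$, and put $\mathbb P_t^\pm:=\mathbb P_{t,\beta^\pm(t)}$.

Under $\mathbb P^\pm_t$ and at the flow $z^\pm$, all paths in $S\cap\mathcal P_w$ have the same cost, and paths outside $S$ cost more. So $z^\pm$ is a CWE. As $\beta^+(t_0)=\beta^-(t_0)$, the two distributions coincide at $t_0$. There the whole segment from $z^-$ to $z^+$ consists of CWE.

For $t<t_0$ the CWE is unique. Indeed, suppose that two CWE have a nonzero difference $z'$. Its support $S'$ lies in $S$. The argument leading to (8), with $\eta=0$ and weak inequalities, gives a diagonal $\Lambda\ge0$ with $Z_{S'}^\top(J_t+\Lambda)z'=0$. Then $\phi_{S'}(J_t+\Lambda)=0$, whereas (6) and Lemma IV.5 show that this determinant is positive.

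Fix $0<\epsilon<\|\Delta z\|/2$. No estimate is within $\epsilon$ of both $\Delta z^+$ and $\Delta z^-$. Hence, for $t<t_0$, the failure probabilities under the two distributions add up to at least
$$1-N\,\mathrm{TV}(\mathbb P^+_t,\mathbb P^-_t),$$
where TV is the total variation distance. This distance tends to zero as $t\uparrow t_0$. ∎

**Remark IV.8** *(The dichotomy and the critical risk level):* Suppose that edge flows determine the demands and that $\kappa_\alpha\neq\kappa^*$. By Theorems IV.4 and IV.7, each of the following properties holds for all models of spread $\kappa$ if and only if $\kappa_\alpha<\kappa^*$:

- the equilibrium edge flow is unique for every distribution;
- the model is uniformly learnable;
- sample average approximation converges at the uniform rate $N^{-1/2}$.

If $\kappa<\kappa^*$, these properties hold at every risk level. If $\kappa>\kappa^*$, they hold above the risk level $\alpha^*=(\kappa-1)/(\kappa+\kappa^*-2)$ and fail below it. •

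The next result limits the size of the error that can persist above the threshold.

**Proposition IV.9** *(Accuracy on every network):* Let the costs be affine. Let $a_e$ be the infimum over $u$ of the slope of $c_e$, and put $\|x\|_a^2:=\sum_ea_ex_e^2$. For CWE $h,h'$ under two distributions with CVaR maps $F,F'$,
$$\|\Delta h'-\Delta h\|_a\le(\kappa-1)\|\Delta h\|_a+\sqrt{2\bar d\,\|F'(h)-F(h)\|}.$$

*Proof.* Put $z=h'-h$, $v=\Delta z$, $x=\Delta h$, and $\eta=\|F'(h)-F(h)\|$. In Lemma IV.2, applied to $F'$, we may take $D_e=a_e$ if we allow $A\in\mathcal A_\kappa$. The equilibrium conditions give $z^\top(F'(h')-F(h))\le0$. Hence $\sum_ea_ev_e(Az)_e\le2\bar d\eta$.

For $v_e\ne0$, using $z^-\le h$,
$$\operatorname{sgn}(v_e)(Az)_e\ge|v_e|-(\kappa-1)\min\{(\Delta z^+)_e,(\Delta z^-)_e\}\ge|v_e|-(\kappa-1)x_e.$$
By the Cauchy–Schwarz inequality, $\|v\|_a^2\le(\kappa-1)\|v\|_a\|x\|_a+2\bar d\eta$, which implies the claim. ∎

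### C. Size of the critical spread

Say that edges $e$ and $f$ *cross* if some OD pair has a path containing $e$ but not $f$, a path containing $f$ but not $e$, and a path containing both. The *$k$-corridor* is the series connection of $k$ pairs of parallel edges, called upper and lower, with all $2^k$ paths available.

**Theorem IV.10** *(Values of $\kappa^*$):*

1. We have $\kappa^*=\infty$ if and only if, for every basis, all nonzero terms in the Leibniz expansion of $\det B_{R,S}(\Delta)$ have the same sign.
2. If two edges cross, then $\kappa^*\le2$. If there is one OD pair and no edges cross, then $\kappa^*=\infty$.
3. If $\binom\Delta\Gamma$ has rank $r$, then $\kappa^*\ge1+r^{-r/2-2}$.
4. The $k$-corridor has rank $k+1$ and $\kappa^*=1+k^{-(1/2+o(1))k}$.

*Proof.* *Part 1.* Terms of one sign cannot cancel. Conversely, suppose that some term has sign opposite to the determinant. A nonzero term is determined by its entries in the rows $R$, because each remaining path must be matched to its own OD pair. Multiply those entries by $\rho$. This term has degree $|R|$ in $\rho$, and all others have lower degree. The determinant therefore changes sign at a finite $\rho$.

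*Part 2.* Two crossing edges and their three paths form a basis. For positive entries,
$$\det\begin{pmatrix}a&0&b\\0&a'&b'\\1&1&1\end{pmatrix}=aa'\Big(1-\frac ba-\frac{b'}{a'}\Big). \tag{9}$$
This equals $-1$ at $\Delta$ and vanishes for $a=a'=2$, $b=b'=1$.

Now suppose there is one OD pair, and consider a basis whose edges do not cross. Its rows are indicators of distinct sets that are pairwise nested or disjoint. Each set has an element lying in none of its proper subsets in the family, since otherwise its row would be a sum of other rows. Order the rows by size and the columns by these elements. The matrix becomes triangular, so its determinant has a single nonzero term. Part 1 applies.

*Part 3.* A basis matrix $B=B_{R,S}(\Delta)$ is a $0/1$ matrix of order at most $r$ with $|\det B|\ge1$. Hadamard's inequality gives $\|B^{-1}\|\le r^{r/2+1}$. For $A\in\mathcal A_\rho$ we have $\|B_{R,S}(A)-B\|\le r(\rho-1)$. So $B_{R,S}(A)$ is nonsingular when $\rho-1<r^{-r/2-2}$.

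*Part 4.* The rows of the upper edges and the row $\Gamma$ are independent, and the two rows of each stage add up to $\Gamma$. Thus the rank is $k+1$, and part 3 gives the lower bound.

By [13], there is an invertible $k\times k$ matrix $Y$ with $0/1$ entries whose inverse has an entry of modulus $T=|(Y^{-1})_{ji}|=k^{(1/2+o(1))k}$. Let $R$ be the upper edges. Let $S$ consist of the paths whose upper edges are given by the columns of $Y$, together with the all-lower path. Then
$$B=\begin{pmatrix}Y&0\\ \mathbf 1^\top&1\end{pmatrix}$$
is a basis matrix whose $(i,j)$ cofactor has modulus $T|\det B|$.

If $Y_{ij}=0$, replace the upper edge of stage $i$ in $R$ by the lower one. This changes neither $|\det B|$ nor that cofactor, and makes entry $(i,j)$ equal to one. Changing this entry to one of $1\pm1/T$ makes the matrix singular. After scaling all edge rows by $T/(T-1)$ if necessary, we obtain $\kappa^*\le T/(T-1)$. ∎

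**Remark IV.11** *(Relation to known classes):* The condition in part 1 is a bordered version of strong sign determinacy [10]. Two-terminal networks without crossing edges are the extension-parallel networks of [16]. Their good behavior is in line with Milchtaich's analysis of linearly independent routes [17], and we claim no novelty for that case. On every other two-terminal network the threshold lies in $(1,2]$. Part 4 shows that it can be superexponentially close to one even on a series-parallel network. •

## V. Examples

*1) The Braess network:* The paths are $p_1=\{1,2\}$, $p_2=\{3,4\}$, and $p_3=\{1,5,4\}$. The only basis that cannot be made triangular is the one in (9). For $\rho<2$ we have $b/a+b'/a'\ge2/\rho>1$, so $\kappa^*=2$.

The general construction of Lemma IV.6 uses correlated edges, but here the failure also occurs with independent ones. Take unit demand and $\alpha=0.2$. Let $u_1,\dots,u_4$ be independent Bernoulli variables with means $0.2,0.2,0.2,\theta$, and let
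$$c_1=(3+10u_1)x_1,\qquad c_2=x_2+24,\qquad c_3=x_3+24,$$
$$c_4=(3+10u_2)x_4,\qquad c_5=x_5+25u_3+2u_4.$$
The event $\{u_i=1\}$ carries the largest costs of $p_i$. For $p_3$ this holds because its other random terms add up to at most $22$. Hence
$$F_1=13x_1+x_2+24,\qquad F_2=13x_4+x_3+24,\qquad F_3=5x_1+5x_4+x_5+25+2\theta.$$

Since $F_1-F_2=14(h_1-h_2)$, every CWE has $h_1=h_2$. On such flows,
$$F_1=F_2=31+6h_3,\qquad F_3=30+2\theta+6h_3.$$
All traffic takes edge $5$ if $\theta<1/2$, and none does if $\theta>1/2$. Predicting its flow with error below $1/2$ therefore requires finding the sign of an arbitrarily small bias.

*2) A long corridor:* Take the $k$-corridor with $k\ge2$, unit demand, $\alpha\le1/2$, and $k/(k-1)<\rho<\kappa$. Let $p_0$ use only upper edges, and let $p_j$ use the lower edge at stage $j$ only.

Give sign $+1$ to the upper edges and to $p_1,\dots,p_k$, and sign $-1$ to everything else. Let $D_e=1$ on upper edges and $D_e=\mu:=(k-1)\rho-k$ on lower edges. Apply Lemma IV.6 to $S=\{p_0,\dots,p_k\}$ with $t=\rho$, $\beta_0=0$, and $\beta_j=\beta$ for $j\ge1$.

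On flows supported on $S$, we have $F_j-F_i=(\rho+\mu)(h_j-h_i)$ for $i,j\ge1$. So every CWE has $h_1=\dots=h_k$, and then $F_j-F_0=\mu+\beta$. The upper edges carry flow $1$ if $\beta>-\mu$ and flow $1-1/k$ if $\beta<-\mu$. At $\beta=-\mu$, both flows are equilibria.

Let $\kappa\downarrow k/(k-1)$. The distance between the two flows in $\|\cdot\|_a$, divided by the norm of the second, tends to $1/(k-1)$. This is also the limit of $\kappa-1$. The coefficient $\kappa-1$ in Proposition IV.9 thus cannot be replaced by any smaller constant multiple of it.

## VI. Conclusions

We have identified a network invariant that decides when the sample size for estimating a CWE can be chosen without knowing the distribution. Below the threshold, sample average approximation has a uniform exponential guarantee. Above it, no estimator has a uniform guarantee, even with known affine costs and finitely many outcomes.

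The boundary case $\kappa_\alpha=\kappa^*$ remains open, as does the converse on networks whose edge flows do not determine the demands. It would also be useful to find the corresponding threshold for independent edge costs and to determine the complexity of computing $\kappa^*$.
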